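# Parallelized Robust Distributed Model Predictive Control with Nonlinear Dynamic Couplings and Coupled State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a robust distributed model predictive control (DMPC) scheme for nonlinear subsystems that are coupled through their dynamics and through possibly non-convex state constraints. Each subsystem solves one local problem per time step, simultaneously with all others, and communicates only with neighbors. Given a tube controller, quadratic terminal costs with the usual invariance and decrease properties, and an initially feasible reference, we prove recursive feasibility, robust constraint satisfaction and exponential convergence to the tube around the target. The rate depends only on the horizon and the cost weights. With a contractive tube controller, the undisturbed system converges to the target itself. Weak coupling is not required: for continuously differentiable dynamics with a stabilizable linearization, compact input sets, a connected graph and sufficiently small disturbances, the hypotheses can be met from every state that can be steered to the target with a margin to the constraints. For smooth, bounded data, we also bound the number of time steps at which a given fraction of the plan is far from first-order optimality for the centralized problem. These results extend the theorem of Wiltz, Chen and Dimarogonas for dynamically decoupled systems.

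## 1 Introduction

Model predictive control (MPC) handles hard constraints and a performance criterion by repeatedly solving a finite-horizon optimal control problem. Terminal sets and costs provide the standard route to recursive feasibility and stability [1], tubes extend it to bounded disturbances [2], and exact optimization can be replaced by a cost decrease [3].

### 1.1 Distributed MPC

In a network, neighbors that change their plans simultaneously can invalidate each other's predictions. Sequential schemes [4] avoid this by letting the subsystems take turns. Iterative schemes negotiate. For coupled nonlinear systems, the scheme in [5] uses a plant-wide model in every subsystem, while [6, 7] obtain local exponential stability from sufficiently many neighbor-to-neighbor iterations.

Consistency constraints permit parallel updates without iteration by keeping each plan close to a reference. They are used for weakly coupled nonlinear systems in [8], and for linear systems with fixed references in [9]. In [10], the references of linear subsystems may change, and locally designed tubes absorb the coupling. Related mechanisms are nested contracts [11], contracts for plug-and-play operation [12], and the division of constraint slack among dynamically decoupled subsystems [13, 14].

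Non-iterative schemes for coupled nonlinear dynamics have also been built from local control Lyapunov functions [15] and finite-step small-gain conditions [16]. In [16], recursive feasibility is subject to margin and terminal tests along the closed loop, and the stability estimate is practical unless the prediction mismatch vanishes.

Our starting point is the work of Wiltz, Chen and Dimarogonas [17]. Their main theorem allows references to be updated at every step in the presence of disturbances and non-convex coupled constraints. It requires decoupled dynamics and gives neither a rate nor a relation to the centralized optimum. They leave dynamic couplings as an open problem and expect a parallel non-iterative scheme to reach only a neighborhood of the target in that case.

### 1.2 Contributions

We address this problem with the following results.

1. Theorem 1 admits nonlinear dynamic couplings. Under tube, terminal and initial feasibility assumptions, it gives recursive feasibility, constraint satisfaction and convergence. For the update rule of Section 4, it gives an explicit exponential rate that involves no constant of the dynamics.
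2. With a contractive tube controller and vanishing disturbances, convergence to the target is exact (Corollary 1).
3. On a connected graph, a stabilizable linearization and a strictly feasible trajectory to the target suffice to meet the assumptions for small disturbances, whatever the coupling strength (Proposition 1).
4. For smooth, bounded data, most components of the plan approximately satisfy the centralized first-order conditions at all but a bounded number of time steps (Theorem 2). For fixed local constants and a fixed initial cost per subsystem and stage, this bound is independent of the horizon and the network size.

We know of no earlier non-iterative scheme that combines these properties. There is a gain even in the setting of [17]: in Section 5.2, the closed-loop cost under its update rule grows linearly with the horizon, while ours stays bounded.

Several ingredients are borrowed. Errors in the predicted dynamics are treated as disturbances in [18], for linear systems and iterative dual optimization. Barriers are used for anytime MPC in [19] and for feasible distributed resource allocation in [20], and barriers that vanish away from the boundary appear in [21]. We split the barrier by De Pierro's convexity argument [22], applied to majorants of the constraints as in [23]. Bounding a residual by the step length is standard for proximal methods [24].

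Section 2 introduces the system. Section 3 states the local problems and their guarantees. Section 4 covers initialization, the online update and the algorithm. Section 5 contains two examples, and Section 6 concludes.

### 1.3 Notation

The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q^2=x^TQx$, $\mathcal B_\varepsilon$ is the closed ball of radius $\varepsilon$ about the origin, and $a_+=\max\{a,0\}$. Vectors without a subsystem index are stacked, sets without one are products, and costs without one are sums.

The regular normal cone of $\mathcal Y$ at $y$ is $N_{\mathcal Y}(y)$. If $y$ locally minimizes a differentiable function $F$ over $\mathcal Y$, then $-\nabla F(y)\in N_{\mathcal Y}(y)$ [25, Thm. 6.12].

## 2 Preliminaries

### 2.1 System Dynamics and Constraints

The subsystems $i\in\mathcal V=\{1,\dots,|\mathcal V|\}$ evolve according to
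$$x_i[k+1]=f_i(x[k],u_i[k],w_i[k]),\qquad w_i[k]\in\mathcal W_i, \tag{1}$$
where $x\in\mathbb R^n$. They must satisfy finitely many constraints
$$c_j(x)\le0,\qquad u_i\in\mathcal U_i. \tag{2}$$
The functions $f_i$ and $c_j$ are continuous. We write $\hat f(x,u)=f(x,u,0)$ and place the target at the origin, so that $\hat f(0,0)=0$. The stage costs are $l_i(x_i,u_i)=\|x_i\|_{Q_i}^2+\|u_i\|_{R_i}^2$, where all weights have eigenvalues in $[\underline q,\overline q]\subset(0,\infty)$.

A *transition* $s=(z,v,z^+)$ consists of a nominal state, input and successor state. Its *defect* is $d(s)=z^+-\hat f(z,v)$. Transitions are restricted by local sets $\mathcal Z_i[k]$ and by finitely many continuous scalar functions $g_r$. Each $g_r$ depends only on the parts $s_i=(z_i,v_i,z_i^+)$ with $i$ in a nonempty set $\mathcal S_r$.

A transition with $s_i\in\mathcal Z_i[k]$ for all $i$ is called

- *admissible* at time $k$ if $g_r(s)\le0$ for all $r$;
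- *tolerable* at time $k$ if $g_r(s)\le1$ for all $r$.

The standard choice of the functions $g_r$, for some $\delta,\varepsilon>0$, is
$$\pm\,d_{i,\ell}(s)/\delta\qquad\text{and}\qquad (c_j(z)+2\varepsilon)/\varepsilon, \tag{3}$$
where $d_{i,\ell}$ runs through the components of the defect. Admissible transitions then obey the dynamics exactly, and tolerable ones obey them up to $\delta$. A defect component that depends only on $s_i$ may instead be set to zero through $\mathcal Z_i[k]$.

### 2.2 Network Topology

Communication is synchronous and takes place on an undirected graph. As in [17], subsystems that share a constraint are neighbors.

**Assumption 1.** Each $f_i$ depends only on the states of $i$ and its neighbors. The members of each $\mathcal S_r$ know $g_r$ and are pairwise neighbors.

In particular, two subsystems that enter the same defect component in (3) are neighbors.

### 2.3 Tubes

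We use auxiliary controllers
$$(u_i,\eta_i^+)=K_i(k,v_i,x,\eta,z), \tag{4}$$
which depend on $x,\eta,z$ only through the components of $i$ and its neighbors. The controller state $\eta$ starts at zero and may be absent.

**Assumption 2.** There are a set $\mathcal P\subseteq\mathbb R^n$ and sets $\mathcal T[k]$ with the following property. If $(x,\eta,z)\in\mathcal T[k]$ and $(z,v,z^+)$ is tolerable at time $k$, then under (4):

- **A2.1** $x-z\in\mathcal P$, and $(x,u)$ satisfies (2);
- **A2.2** $(f(x,u,w),\eta^+,z^+)\in\mathcal T[k+1]$ for all $w\in\mathcal W$.

The tube need not be a product of local sets, so no small-gain inequality between subsystems is imposed.

We call (4) *contractive* if there are $L>0$ and $\lambda\in(0,1)$ such that
$$l(x[k]-z[k],u[k]-v[k])^{1/2}\le L\sum_{j<k}\lambda^{k-1-j}\big(\|w[j]\|+\|d[j]\|\big) \tag{5}$$
along every sequence of tolerable transitions $(z[k],v[k],z[k+1])$ with $z[0]=x[0]$ and $(x[0],0,z[0])\in\mathcal T[0]$. Here $d[k]$ is the defect of the $k$-th transition. This property is needed only for Corollary 1.

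### 2.4 Control Objective

The goal is to satisfy (2) at all times and to drive $\operatorname{dist}(x[k],\mathcal P)$ to zero for every disturbance sequence, while reducing the total cost of the network.

## 3 Distributed MPC Problems

This section gives general conditions under which the local problems can be solved simultaneously. Section 4 shows how to satisfy them.

### 3.1 Local Optimization Problems

Fix a horizon $N\ge1$. A *plan* $y_i$ consists of the *blocks* $y_{i,t}=(z_{i,t},v_{i,t})$ for $0\le t<N$ and $y_{i,N}=z_{i,N}$, where $t$ counts from the current time. Its transitions are $s_{i,t}=(z_{i,t},v_{i,t},z_{i,t+1})$. Define
$$J_i(y_i)=\sum_{t<N}l_i(z_{i,t},v_{i,t})+J_i^f(z_{i,N}),$$
$$\mathcal Y_i[k]=\{y_i\mid z_{i,0}\in\mathcal I_i[k],\ \ s_{i,t}\in\mathcal Z_i[k+t]\text{ for }t<N,\ \ z_{i,N}\in\mathcal X_i^f\}.$$

At time $k$, each subsystem holds a reference plan $\bar y_i[k]$. By default $\mathcal I_i[k]=\{\bar z_{i,0}[k]\}$, so that measurements act through (4). If $\eta$ is absent and $\mathcal T[k]=\{(x,z)\mid x_i-z_i\in\mathcal P_i\text{ for all }i\}$, we also allow $\mathcal I_i[k]=x_i[k]\oplus(-\mathcal P_i)$, as in [2, 17].

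For $a=(r,t)$ with $t<N$, write $g_a(y)=g_r(s_t)$ and $\mathcal S_a=\mathcal S_r$. The centralized tube MPC problem is
$$\min_y\ J(y)\quad\text{subject to}\quad y\in\mathcal Y[k],\quad g_a(y)\le0\ \text{ for all }a. \tag{6}$$
Subsystem $i$ instead considers
$$\min_{y_i}\ J_i(y_i)+\pi_i(y_i)\quad\text{subject to}\quad y_i\in\mathcal Y_i[k]\cap\mathcal C_i[k]. \tag{7}$$
Here $\mathcal C_i[k]$ is a *consistency set*. The *price* $\pi_i:\mathcal C_i[k]\to\mathbb R$, which also depends on $k$, accounts for the effect of a change on the neighbors.

Exact minimization is not required. The subsystem may select any feasible $y_i[k]$ with
$$J_i(y_i[k])+\pi_i(y_i[k])\le J_i(\bar y_i[k]). \tag{8}$$
It then applies (4) with $v_i=v_{i,0}[k]$ and $z=z_0[k]$.

**Assumption 3 (Terminal constraints).** We have $J_i^f\ge0$, and there are controllers $k_i^f$ that depend only on the states of $i$ and its neighbors. For all $z\in\mathcal X^f$, with $v=k^f(z)$ and $z^+=\hat f(z,v)$:

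- **A3.1** $z^+\in\mathcal X^f$, and $(z,v,z^+)$ is admissible at all times $k\ge N$;
- **A3.2** $J^f(z^+)+l(z,v)\le J^f(z)$.

The choice $\mathcal X^f=\{0\}$, $k^f=0$ works whenever the zero transition is admissible at all times $k\ge N$.

### 3.2 Reference Trajectories and Consistency Constraints

The reference $\bar y[k+1]$ is obtained from $y[k]$ by deleting the first transition and appending the terminal transition of Assumption 3. Thus every local update enters the next reference.

For a weight $\mu\ge0$, let
$$h(g)=\sqrt\mu\,b(g),\qquad b(g)=\frac{g_+}{1-g}\quad(g<1). \tag{9}$$
Set $h(1)=\infty$ if $\mu>0$, and $h\equiv0$ if $\mu=0$. Define $\Phi(y)=\sum_ah(g_a(y))^2$ and nonnegative numbers $e_t(y)$ by
$$e_t(y)^2=l(z_t,v_t)+\sum_rh(g_r(s_t))^2\quad(t<N),\qquad e_N(y)^2=J^f(z_N).$$
We will use
$$V(y)=J(y)+\Phi(y)=\sum_{t=0}^Ne_t(y)^2,\qquad E(y,\bar y)=\sum_{t=0}^N\big(e_t(y)-e_t(\bar y)\big)_+^2. \tag{10}$$
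The quantity $E$ measures how much an update raises the cost of individual stages.

A plan $y$ is *tolerable at time $k$* if $y\in\mathcal Y[k]$, $g_a(y)\le1$ for all $a$, and $V(y)<\infty$. The reference $\bar y[0]$ is *initially feasible* if it is tolerable at time $0$ and $(x[0],0,\bar z_0[0])\in\mathcal T[0]$.

**Assumption 4 (Consistency sets and prices).** There is $\tau\ge0$ such that, whenever $\bar y=\bar y[k]$ is tolerable at time $k$:

- **A4.1** $\bar y_i\in\mathcal C_i[k]$ and $\pi_i(\bar y_i)=0$ for all $i$;
- **A4.2** every $y\in\mathcal Y[k]\cap\mathcal C[k]$ is tolerable at time $k$ and satisfies
$$\Phi(y)+\tau E(y,\bar y)\le\Phi(\bar y)+\sum_i\pi_i(y_i). \tag{11}$$

### 3.3 Guarantees of the Distributed MPC Problems

**Theorem 1.** *Let Assumptions 1–4 hold, let $\bar y[0]$ be initially feasible, and put $V_k=V(y[k])$. For every disturbance sequence in $\mathcal W$ and all selections satisfying (8), the following hold.*

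*(i) The problems (7) are feasible at all times, and the closed loop satisfies (2).*

*(ii) We have $\sum_ke_0(y[k])^2\le V_0\le V(\bar y[0])$. Moreover, $\operatorname{dist}(x[k],\mathcal P)\to0$ and*
$$\underline q\operatorname{dist}(x[k],\mathcal P)^2\le V_k\le V_0.$$

*(iii) If $\tau>0$ and $J^f(z)\le\gamma\,l(z,0)$ on $\mathcal X^f$ for some $\gamma\ge1$, then*
$$V_k\le(N+1)\vartheta^kV_0,\qquad \vartheta=1-\frac1{2\gamma(N+1+\Gamma)},\qquad\Gamma=\frac{3\gamma(N+1)^2}{\tau}. \tag{12}$$

**Proof.** *Recursive feasibility.* We show by induction that $\bar y[k]$ is tolerable and that $(x[k],\eta[k],\bar z_0[k])\in\mathcal T[k]$. This holds at $k=0$.

Suppose it holds at $k$. By A4.1, $\bar y_i[k]$ is feasible for (7) and satisfies (8). By A4.2, the selected plans form a tolerable plan $y[k]$. Both choices of $\mathcal I_i[k]$ give $(x[k],\eta[k],z_0[k])\in\mathcal T[k]$. Assumption 2 therefore yields (2) at time $k$, and
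$$(x[k+1],\eta[k+1],z_1[k])\in\mathcal T[k+1].$$
Since $\bar z_0[k+1]=z_1[k]$, this is the required tube condition, and $\bar z_0[k+1]\in\mathcal I[k+1]$ for both choices. The inherited transitions of $\bar y[k+1]$ keep their absolute times and remain tolerable. By A3.1, the appended transition is admissible, adds nothing to $\Phi$, and ends in $\mathcal X^f$. This completes the induction.

*Robust convergence.* Summing (8) over $i$ and using (11) gives
$$V_k+\tau E(y[k],\bar y[k])\le V(\bar y[k]). \tag{13}$$
Write $e_t=e_t(y[k])$ and $\bar e_t=e_t(\bar y[k+1])$. The shift and Assumption 3 give
$$\bar e_t=e_{t+1}\ \ (t\le N-2),\qquad \bar e_{N-1}^2+\bar e_N^2\le e_N^2. \tag{14}$$
Hence $V_{k+1}\le V(\bar y[k+1])\le V_k-e_0^2$, and summation gives the first claim of (ii). Since $x[k]-z_0[k]\in\mathcal P$,
$$\underline q\operatorname{dist}(x[k],\mathcal P)^2\le\underline q\|z_0[k]\|^2\le e_0^2\le V_k.$$
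As $e_0(y[k])\to0$, the other claims follow.

*Exponential rate.* Let $W(y)=\sum_{t=0}^N(t+1)e_t(y)^2$ and $W_k=W(y[k])$, so that $V_k\le W_k\le(N+1)V_k$. We have $\bar e_{N-1}^2\ge l(z_N[k],0)\ge e_N^2/\gamma$. With (14), this gives
$$W(\bar y[k+1])=\sum_{t<N}t\,e_t^2+(N+1)(\bar e_{N-1}^2+\bar e_N^2)-\bar e_{N-1}^2\le W_k-\frac{V_k}{\gamma}.$$

The local updates may increase $W$ by moving cost to later stages. To bound this increase, note that for $1\le\omega\le N+1$ and $p,p'\ge0$, Young's inequality gives
$$\omega(p+p')^2\le\Big(\omega+\frac1{2\gamma}\Big)p^2+(\omega+2\gamma\omega^2)p'^2,$$
and that $\omega+2\gamma\omega^2\le\tau\Gamma$. Apply this with $\omega=t+1$, $p=\bar e_t$ and $p'=(e_t(y[k+1])-\bar e_t)_+$, and sum over $t$. Using (13) and $V(\bar y[k+1])\le V_k$, we obtain
$$\begin{aligned}W_{k+1}&\le W(\bar y[k+1])+\frac{V(\bar y[k+1])}{2\gamma}+\Gamma\tau E(y[k+1],\bar y[k+1])\\&\le W_k-\frac{V_k}{2\gamma}+\Gamma(V_k-V_{k+1}).\end{aligned}$$
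Thus $U_k=W_k+\Gamma V_k$ satisfies $U_{k+1}\le U_k-V_k/(2\gamma)$. Since $(1+\Gamma)V_k\le U_k\le(N+1+\Gamma)V_k$, we get $U_{k+1}\le\vartheta U_k$, and (12) follows. ∎

The tolerated defects leave no permanent error.

**Corollary 1.** *In the setting of Theorem 1(iii), let $\mu>0$ and let (4) be contractive. Use the default sets $\mathcal I_i[k]$ and $\bar z_0[0]=x[0]$. Suppose each defect component either enters (3) or is set to zero by $\mathcal Z_i[k]$. Then $x[k]\to0$ whenever $w[k]\to0$, and the convergence is exponential if $w\equiv0$. Moreover,*
$$\Big(\sum_kl(x[k],u[k])\Big)^{1/2}\le\Big(1+\frac{L\delta}{(1-\lambda)\sqrt\mu}\Big)\sqrt{V_0}+\frac L{1-\lambda}\Big(\sum_k\|w[k]\|^2\Big)^{1/2}.$$

**Proof.** Since $z_0[k+1]=z_1[k]$, inequality (5) applies to the transitions $s_0[k]$. As $h(g)\ge\sqrt\mu\,g_+$, their defects satisfy $\|d[k]\|\le\delta e_0(y[k])/\sqrt\mu$. The triangle inequality for the norm $l^{1/2}$ gives
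$$l(x[k],u[k])^{1/2}\le e_0(y[k])+L\sum_{j<k}\lambda^{k-1-j}\Big(\frac{\delta}{\sqrt\mu}e_0(y[j])+\|w[j]\|\Big).$$
The convergence claims follow from $e_0(y[k])^2\le V_k$ and (12). For the cost bound, take $\ell^2$-norms in $k$ and use Young's convolution inequality and Theorem 1(ii). ∎

### 3.4 Discussion

*The decoupled case.* In the setting of [17], let $\mathcal T[k]=\{x-z\in\mathcal P\}$, and put the nominal dynamics and tightened input constraints into $\mathcal Z_i$. Choose $c>0$ such that each consistency neighborhood $\widehat{\mathcal C}_i$ of [17] contains $\mathcal B_c$.

For each nontrivial state constraint, let $\sigma_j(z)$ be the signed distance, negative inside, to the closed set $\{z\mid c_j(z+p)\le0\ \forall p\in\mathcal P\}$. Put $g_j=1+\sigma_j/c$. Then $g_j\le1$ is the tightened constraint, and the margins assumed in [17] give $g_j\le0$ on the terminal set and along the initial reference.

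Now take $\mu=\tau=0$ and $\pi_i=0$, and let $\mathcal C_i[k]$ be the set of plans satisfying the consistency constraints of [17]. Its assumption on reference trajectories implies Assumption 4, so its scheme is covered by Theorem 1(i) and (ii). Since the $g_j$ are Lipschitz, the rule of Section 4.2 also applies to these problems when the terminal costs are positive definite quadratic forms. It then adds the rate (12).

*Lyapunov stability.* By (ii), $\mathcal P$ is robustly asymptotically stable, in the $\varepsilon$–$\delta$ sense used in [17], if the initialization bounds $V_0$ by a class $\mathcal K$ function of $\operatorname{dist}(x[0],\mathcal P)$ near $\mathcal P$. The proof in [17] also uses such a bound. Some condition on the initialization is necessary: for $x^+=u$ and $x[0]=0$, a consistency constraint around a reference that first moves far from the origin forces the state to follow.

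*The need for defects.* Suppose $f_i$ is injective in $x_j$ for some $j\ne i$. If every combination of locally feasible plans had zero defect, then subsystem $j$ could not change any $z_{j,t}$ with $t<N$, because all others might keep their references.

## 4 Parallelized DMPC Algorithm

From now on $\mu,\tau>0$ and $J_i^f(z_i)=\|z_i\|_{Q_i^f}^2$, where $Q_i^f$ has eigenvalues in $[\underline q,\overline q]$. Each $J_i$ is then a positive definite quadratic form, and the terminal cost condition of Theorem 1(iii) holds with $\gamma=\overline q/\underline q$.

### 4.1 Initialization

The next result shows that the offline assumptions do not restrict the coupling strength.

**Proposition 1.** *Let the graph be connected and satisfy Assumption 1 for the functions (3). Let $f$ be continuously differentiable, with a stabilizable linearization $(A,B)$ at the origin, and let the $\mathcal U_i$ be compact. Suppose an undisturbed trajectory $(x^\circ,u^\circ)$ starts at $x[0]$, converges to $(0,0)$, and satisfies*
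$$c_j(x^\circ[k])\le-2\varepsilon,\qquad u_i^\circ[k]\in\mathcal U_i\ominus\mathcal B_\varepsilon$$
*for all $i,j,k$. Let $\mathcal X_i^0$ be any compact sets containing the trajectories $x_i^\circ$.*

*Then there are $\varrho,\delta,\bar w>0$ and integers $T,N_0$ with the following property. Take the functions (3), $\mathcal X^f=\{0\}$, and*
$$\mathcal Z_i[k]=\{s_i\mid z_i,z_i^+\in\mathcal X_i^0,\ \ v_i\in\mathcal U_i\ominus\mathcal B_\varepsilon,\ \ \|(z_i,v_i)\|\le\varrho\text{ if }k\ge T\}.$$
*If $\mathcal W\subseteq\mathcal B_{\bar w}$ and $N\ge N_0$, then Assumptions 2 and 3 hold with $\mathcal P=\mathcal B_\varepsilon$ and a contractive controller, and there is an initially feasible reference starting at $x[0]$.*

**Proof.** *Step 1 (Linear controller).* Let $p=x-z$. Choose a spanning tree rooted at subsystem 1, of depth at most $m$ with $m\ge1$. Shift registers along the tree make $p[k-m]$ available at the root at time $k$. Further registers deliver a command issued there at time $k$ as the correction $u-v$ at time $k+m$.

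These registers add only zero eigenvalues to the linearization. By the Hautus test, the augmented system is stabilizable from the command and detectable from the delayed error. An observer-based controller at the root therefore stabilizes it. Collecting the register and observer states in $\eta$ gives a linear controller of the form (4), with $u-v=F\eta$ for some matrix $F$. Its closed-loop matrix $A_c$ for $\zeta=(p,\eta)$ is Schur.

*Step 2 (Tube).* Choose a norm $|\cdot|$ in which $A_c$ has induced norm $\lambda_0<1$, scaled so that $|\zeta|\ge\max\{\|p\|,\|F\eta\|\}$. Fix $\lambda\in(\lambda_0,1)$. The nonlinear error obeys
$$p^+=f(z+p,v+F\eta,w)-\hat f(z,v)-d.$$
By continuous differentiability, there are $\varrho>0$, $r_*\in(0,\varepsilon]$ and $L_1\ge1$ such that
$$|\zeta^+|\le\lambda|\zeta|+L_1(\|w\|+\|d\|) \tag{15}$$
whenever $|\zeta|\le r_*$, $\|w\|\le1$, and $\|(z_i,v_i)\|\le\varrho$ for all $i$. Reduce $r_*$ so that $c_j(z+p)\le c_j(z)+\varepsilon$ for $z\in\mathcal X^0$ and $\|p\|\le r_*$.

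Choose $T$ such that $\|(x_i^\circ[k],u_i^\circ[k])\|\le\varrho$ for all $i$ and $k\ge T$. Use the controller of Step 1 for $k\ge T$, and use $u=v$, $\eta^+=0$ before. Since $f$ is Lipschitz on compact sets, we can enlarge $L_1$ so that
$$|\zeta^+|\le L_1(|\zeta|+\|w\|+\|d\|) \tag{16}$$
for all tolerable transitions at times $k<T$, whenever $|\zeta|\le r_*$ and $\|w\|\le1$.

Set $r_k=r_*(2L_1)^{-(T-k)_+}$ and $\mathcal T[k]=\{(x,\eta,z)\mid|\zeta|\le r_k\}$. Choose $\bar w\le1$ and $\delta$ with $L_1(\bar w+\sqrt n\,\delta)\le(1-\lambda)r_0$. Tolerable transitions satisfy $\|d\|\le\sqrt n\,\delta$, so (15) and (16) give A2.2. They also satisfy $c_j(z)\le-\varepsilon$ and $v_i\in\mathcal U_i\ominus\mathcal B_\varepsilon$, which gives A2.1.

Iterating (15) and (16) from $\zeta[0]=0$ yields
$$|\zeta[k]|\le L_1(L_1/\lambda)^T\sum_{j<k}\lambda^{k-1-j}(\|w[j]\|+\|d[j]\|),$$
and hence (5).

*Step 3 (Terminal set and reference).* Letting $k\to\infty$ along $(x^\circ,u^\circ)$ shows that the zero transition is admissible at all times. Thus Assumption 3 holds. Choose $N_0\ge1$ such that $\|x^\circ[N]\|_\infty<\delta$ for $N\ge N_0$. Let the reference follow $(x^\circ,u^\circ)$ for $t<N$ and end at $\bar z_N=0$. Its only possibly nonzero defect is $-x^\circ[N]$. Hence all $g_a<1$, and the reference is initially feasible. ∎

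**Remark 1.** Proposition 1 is an existence result. Its constants depend on the network and the trajectory, $\delta$ and $\bar w$ may be very small, and its controller uses the global linearization at one subsystem. Section 5.1 gives a tube that uses local models only and has size-independent constants.

### 4.2 Online Determination of Consistency Sets and Prices

Let $\bar y=\bar y[k]$ be tolerable and write $\Delta=y-\bar y$. For $a=(r,t)$, let $\Delta_{a,i}=s_{i,t}-\bar s_{i,t}$, and let $\Delta_a$ stack these vectors over $i\in\mathcal S_a$. We use functions $m_{a,i}$, computed from the references in $\mathcal S_a$, such that
$$m_{a,i}(\bar y_i)=0,\qquad g_a(y)\le g_a(\bar y)+\sum_{i\in\mathcal S_a}m_{a,i}(y_i)\quad\text{for }y\in\mathcal Y[k]. \tag{17}$$
If $g_r$ is $G$-Lipschitz, one can take $m_{a,i}=G\|\Delta_{a,i}\|$. If $\nabla g_r$ is $\Lambda$-Lipschitz on a convex set containing the transitions concerned, one can take
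$$m_{a,i}(y_i)=\nabla_ig_a(\bar y)^T\Delta_i+\tfrac\Lambda2\|\Delta_{a,i}\|^2. \tag{18}$$

Put $n_a=|\mathcal S_a|$, $\bar h_a=h(g_a(\bar y))$ and $\psi_{a,i}=g_a(\bar y)+n_am_{a,i}(y_i)$. Define
$$\begin{aligned}\mathcal C_i[k]&=\{y_i\mid\psi_{a,i}<1\text{ whenever }i\in\mathcal S_a\},\\ \pi_i(y_i)&=\tau J_i(\Delta_i)+\sum_{a:\,i\in\mathcal S_a}\frac{h(\psi_{a,i})^2-\bar h_a^2+\tau\big(h(\psi_{a,i})-\bar h_a\big)_+^2}{n_a}.\end{aligned} \tag{19}$$
Each subsystem thus receives an equal share of the remaining slack. It is charged for raising a barrier term and credited for lowering one. For both majorants above, $\mathcal C_i[k]$ and $\pi_i$ are convex, even when the $g_r$ are not.

**Proposition 2.** *Under (17), the sets and prices (19) satisfy Assumption 4. Every selection satisfying (8) also obeys*
$$V(y[k])+\tau\underline q\,\|y[k]-\bar y[k]\|^2\le V(\bar y[k]). \tag{20}$$

**Proof.** *Satisfaction of A4.1.* Since $V(\bar y)<\infty$ and $\mu>0$, we have $g_a(\bar y)<1$. At $y_i=\bar y_i$ we have $\psi_{a,i}=g_a(\bar y)$, which gives the claim.

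*Satisfaction of A4.2.* Let $y\in\mathcal Y[k]\cap\mathcal C[k]$. By (17), $g_a(y)\le n_a^{-1}\sum_{i\in\mathcal S_a}\psi_{a,i}<1$, so $y$ is tolerable. Put $h_a=h(g_a(y))$. The map
$$g\mapsto h(g)^2-\bar h_a^2+\tau(h(g)-\bar h_a)_+^2$$
is convex and nondecreasing on $(-\infty,1)$. Jensen's inequality, summed over $a$, gives
$$\Phi(y)-\Phi(\bar y)+\tau\Big(J(\Delta)+\sum_a(h_a-\bar h_a)_+^2\Big)\le\sum_i\pi_i(y_i). \tag{21}$$

Each $e_t(y)$ is the Euclidean norm of a vector made of the weighted variables and the numbers $h_a$ of stage $t$. Since $0\le h_a\le\bar h_a+(h_a-\bar h_a)_+$, the triangle inequality gives
$$E(y,\bar y)\le J(\Delta)+\sum_a(h_a-\bar h_a)_+^2.$$
Together with (21), this proves (11). Finally, (20) follows from (21), (8) and $J(\Delta)\ge\underline q\|\Delta\|^2$. ∎

### 4.3 Distributed MPC Algorithm

After the initial references have been exchanged, all subsystems run the following steps in parallel.

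**Algorithm 1 (Subsystem $i$ at time $k$).**

1. Measure $x_i[k]$ and form (19).
2. Compute a feasible point $y_i[k]$ of (7) that satisfies (8).
3. Exchange $y_i[k]$, $x_i[k]$ and $\eta_i[k]$ with the neighbors.
4. Apply (4).
5. Form $\bar y_i[k+1]$ and exchange it with the neighbors.

This uses two exchanges per step, as does [17]. If $\mathcal X^f=\{0\}$ and $k^f=0$, the second can be omitted.

Theorem 1 would also hold if no subsystem ever changed its plan. We now show that solving the local problems produces progress on the centralized problem (6).

**Assumption 5.** The sets $\mathcal Y_i[k]$ are compact. For each $i$, all $\mathcal Z_i[k]$ lie in one convex set $\mathcal D_i$ of diameter at most $D$. Each $g_r$ is continuously differentiable, and on $\prod_{i\in\mathcal S_r}\mathcal D_i$ its gradient is bounded by $G$ and $\Lambda$-Lipschitz. Each $\mathcal S_r$ has at most $M$ members, and each subsystem belongs to $\mathcal S_r$ for at most $M$ indices $r$.

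Let $n_b=|\mathcal V|(N+1)$ be the number of blocks, and let $V^{\rm av}=V(\bar y[0])/n_b$.

**Theorem 2.** *Let Assumptions 1–3 and 5 hold, and let $\bar y[0]$ be initially feasible. Run Algorithm 1 with (18), choosing each $y_i[k]$ as a local minimizer of (7) that satisfies (8). Such a choice always exists. Put $\nu_a[k]=(h^2)'(g_a(y[k]))\ge0$. Then there are vectors $\mathbf n_i[k]\in N_{\mathcal Y_i[k]}(y_i[k])$ such that, with the residual*
$$\rho[k]=\nabla J(y[k])+\sum_a\nu_a[k]\nabla g_a(y[k])+\mathbf n[k],$$
*the following hold for every disturbance sequence in $\mathcal W$.*

*(i) At all times, $\nu_a[k]=0$ whenever $g_a(y[k])\le0$, and $\sum_ag_a(y[k])_+^2\le V_k/\mu$.*

*(ii) For any $\bar\rho>0$ and $\alpha\in(0,1)$, the number of time steps at which more than $\alpha n_b$ blocks satisfy $\|\rho_{i,t}[k]\|>\bar\rho$ is at most*
$$C\,\frac{V^{\rm av}}{\alpha\bar\rho^2}\Big(1+\frac{V^{\rm av}}{\mu\alpha}\Big)^4. \tag{22}$$
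*The constant $C$ depends only on $M,D,G,\Lambda,\underline q,\overline q,\mu$ and $\tau$.*

**Proof.** Theorem 1 applies by Proposition 2. The objective of (7) is continuously differentiable on the open set $\mathcal C_i[k]$ and tends to infinity when some $\psi_{a,i}$ tends to 1. As $\mathcal Y_i[k]$ is compact, a global minimizer exists, and it satisfies (8). Claim (i) follows from (9) and $\Phi\le V$.

We prove (ii) in three parts, omitting the argument $k$ in the first two.

*Part 1 (Residual).* Since $\mathcal C_i[k]$ is open, $\mathbf n_i:=-\nabla(J_i+\pi_i)(y_i)$ lies in $N_{\mathcal Y_i[k]}(y_i)$. Differentiating (19) gives
$$\rho_i=-\tau\nabla J_i(\Delta_i)+\sum_{a:\,i\in\mathcal S_a}\big(\nu_a\nabla_ig_a(y)-\nu_{a,i}\nabla m_{a,i}(y_i)\big), \tag{23}$$
where
$$\nu_{a,i}=(h^2)'(\psi_{a,i})+2\tau\big(h(\psi_{a,i})-\bar h_a\big)_+h'(\psi_{a,i}).$$
The last term is read as zero if $\psi_{a,i}\le0$.

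Let $\beta_a$ be the largest of $b(g_a(\bar y))$ and the numbers $b(\psi_{a,i})$, $i\in\mathcal S_a$. By (17), also $b(g_a(y))\le\beta_a$. On $(0,1)$ we have $b'=(1+b)^2$. Therefore, on the interval where $b\le\beta_a$:

- $(h^2)'$ is bounded by $2\mu(1+\beta_a)^3$ and is Lipschitz with constant $6\mu(1+\beta_a)^4$;
- $h$ is Lipschitz with constant $\sqrt\mu(1+\beta_a)^2$.

Put $G_1=G+\Lambda D$. By (18) and Assumption 5,
$$\|\nabla m_{a,i}\|\le G_1,\qquad\|\nabla_ig_a(y)-\nabla m_{a,i}\|\le2\Lambda\|\Delta_a\|,$$
and both $\psi_{a,i}$ and $g_a(y)$ lie within $MG_1\|\Delta_a\|$ of $g_a(\bar y)$. It follows that
$$|\nu_a-\nu_{a,i}|\le(12+2\tau)\mu MG_1(1+\beta_a)^4\|\Delta_a\|.$$
The summand with index $a$ in (23) thus has norm at most
$$C_1(1+\beta_a)^4\|\Delta_a\|,\qquad C_1=\mu\big(4\Lambda+(12+2\tau)MG_1^2\big). \tag{24}$$

*Part 2 (Few barrier terms are large).* If $V^{\rm av}=0$, then $\Delta=0$ by (20), so $\rho=0$ and there is nothing to prove. Assume $V^{\rm av}>0$.

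Summing (8) over $i$ and dropping nonnegative terms gives $\sum_an_a^{-1}\sum_{i\in\mathcal S_a}h(\psi_{a,i})^2\le V(\bar y)$. Together with $\Phi(\bar y)\le V(\bar y)$, this yields
$$\mu\sum_a\beta_a^2\le(M+1)V(\bar y)\le(M+1)n_bV^{\rm av}. \tag{25}$$

Say that $a=(r,t)$ *touches* the blocks $(i,t)$ and $(i,t+1)$ with $i\in\mathcal S_r$. Each $a$ touches at most $2M$ blocks, and each block is touched by at most $2M$ indices $a$. The summand with index $a$ in (23) vanishes on blocks that $a$ does not touch.

Let $\beta_*^2=4M(M+1)V^{\rm av}/(\mu\alpha)$. Call a block *good* if $\beta_a\le\beta_*$ for every $a$ touching it. By (25), at most $\alpha n_b/2$ blocks are not good. For a good block, (23) and (24) give
$$\|\rho_{i,t}\|\le2\tau\overline q\|\Delta_{i,t}\|+C_1(1+\beta_*)^4\sum_{a\text{ touching }(i,t)}\|\Delta_a\|.$$
Squaring, summing, and using $\sum_a\|\Delta_a\|^2\le2M\|\Delta\|^2$, we obtain
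$$\sum_{(i,t)\text{ good}}\|\rho_{i,t}\|^2\le C_2(1+\beta_*)^8\|\Delta\|^2,\qquad C_2=8\tau^2\overline q^2+16M^3C_1^2. \tag{26}$$

*Part 3 (Counting).* At each time counted in (ii), more than $\alpha n_b/2$ good blocks have residual above $\bar\rho$. By (26),
$$\|\Delta[k]\|^2\ge\frac{\alpha n_b\bar\rho^2}{2C_2(1+\beta_*)^8}.$$
On the other hand, (20) and $V(\bar y[k+1])\le V_k$ give $\sum_k\|\Delta[k]\|^2\le n_bV^{\rm av}/(\tau\underline q)$. The number of such times is therefore at most
$$\frac{2C_2(1+\beta_*)^8V^{\rm av}}{\tau\underline q\,\alpha\bar\rho^2}.$$
Since $(1+\beta_*)^8\le16(1+\beta_*^2)^4$, this proves (22). ∎

**Remark 2.** If $\rho[k]=0$, then $y[k]$ is a Karush–Kuhn–Tucker point of (6) with the right-hand sides relaxed from $0$ to $g_a(y[k])_+$. Part (i) bounds this relaxation, while the actual constraints (2) hold exactly. Neither convexity nor a constraint qualification is used. Taking $\alpha<1/n_b$ covers every block, at the cost of a size-dependent bound.

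## 5 Examples

### 5.1 Controller Design for Strong Coupling

Consider a ring of at least three subsystems with $x_i=(\theta_i,\omega_i)$ and
$$\theta_i^+=F_i(\theta)+\omega_i+w_i,\qquad\omega_i^+=u_i,\qquad F_i(\theta)=\theta_i+\kappa\sum_{j=i\pm1}\sin(\theta_j-\theta_i).$$
The gain $\kappa\in\mathbb R$ is arbitrary, and $|w_i|\le\bar w$. The map $F$ is Lipschitz with constant $L_F=1+4|\kappa|$ in both the maximum and the Euclidean norm. We put the nominal $\omega_i$-equation into $\mathcal Z_i$ and treat the defect $d$ of the $\theta$-equation by (3).

Let $\Psi(x)=F(\theta)+\omega$ and choose
$$u=v-F(\Psi(x))+F(\Psi(z)).$$
This uses subsystems within ring distance two, which are neighbors by Assumption 1. With $\sigma=\Psi(x)-\Psi(z)$ and $x-z=(p_\theta,p_\omega)$, substitution gives
$$p_\theta^+=\sigma+w-d,\qquad p_\omega^+=u-v,\qquad\|u-v\|\le L_F\|\sigma\|,$$
$$\sigma^+=\big[F(\Psi(x)+w)-F(\Psi(x))\big]-\big[F(\Psi(z)+d)-F(\Psi(z))\big].$$
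Hence, with $r=\bar w+\delta$, the inequalities
$$\|\sigma\|_\infty\le L_Fr,\qquad\|p_\theta\|_\infty\le(L_F+1)r,\qquad\|p_\omega\|_\infty\le L_F^2r$$
define a tube satisfying A2.2, on which $\|u-v\|_\infty\le L_F^2r$. Tightening (2) by these amounts gives A2.1.

The errors at time $k$ are bounded linearly by the disturbances and defects at times $k-1$ and $k-2$, so the controller is contractive. These constants, and the derivative bounds of the defect functions, are independent of the length of the ring.

### 5.2 Performance Analysis

Consider two undisturbed subsystems $x_i^+=u_i$, $|u_i|\le1$, with unit weights, $\mathcal X^f=\{0\}$ and constraints
$$2x_1-x_2\le1,\qquad2x_2-x_1\le1.$$
Fix $c\in(0,1/4)$. Both states start at $\xi_0=1-3c$. The initial reference stays at $\xi_0$ for $t<N$ and then moves to zero.

*The update rule of [17].* Take $\widehat{\mathcal C}_i\oplus\mathcal P_i=[-c,c]$, for which this reference is initially feasible. The rule replaces a reference state by a predicted state $\xi$ only if the constraints hold on the $c$-neighborhoods of $\xi$ and of the neighbor's previous reference. This requires
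$$2\xi-\xi_0+3c\le1\qquad\text{and}\qquad2\xi_0-\xi+3c\le1,$$
that is, $\xi=\xi_0$. The first $N$ reference states therefore never change. Thus $x_i[k]\ge1-4c$ for $k<N$, and the closed-loop cost is at least $2N(1-4c)^2$.

*Algorithm 1.* Take $\mathcal T[k]=\{x=z\}$, $u=v$, and $\mathcal Z_i=\{z_i^+=v_i,\ |z_i|\le1,\ |v_i|\le1\}$. Let $g_1=(2z_1-z_2-\xi_0)/(3c)$, define $g_2$ symmetrically, use (18) with $\Lambda=0$, and solve (7) exactly.

The local problem separates over the stages $1\le t<N$. If both references equal $\bar\xi\in[0,\xi_0]$ at a stage, both subsystems minimize
$$2\xi^2+2\tau(\xi-\bar\xi)^2+\frac{1+\tau}2\left[h\Big(\frac{\bar\xi-\xi_0+4(\xi-\bar\xi)}{3c}\Big)^2+h\Big(\frac{\bar\xi-\xi_0-2(\xi-\bar\xi)}{3c}\Big)^2\right].$$
This function is strictly convex, so the two plans stay equal. Denote its minimizer by $\Theta(\bar\xi)$. Its derivative at $\bar\xi$ is $4\bar\xi$, so $\Theta(0)=0$ and $\Theta(\bar\xi)<\bar\xi$ for $\bar\xi>0$.

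For $\xi\le\bar\xi$, the bracket is nonincreasing in $\xi$ and vanishes when $\xi\ge\bar\xi-(\xi_0-\bar\xi)/2$. Consequently,
$$\frac{\tau\bar\xi}{1+\tau}\le\Theta(\bar\xi)\le\max\Big\{\frac{\tau\bar\xi}{1+\tau},\ \bar\xi-\frac{\xi_0-\bar\xi}2\Big\}.$$
The sequence $\xi_{k+1}=\Theta(\xi_k)$ does not depend on $N$. It satisfies $\xi_1<\xi_0$ and, since $0\le\xi_k\le\xi_1<1$ for $k\ge1$,
$$\xi_{k+1}\le\max\Big\{\frac\tau{1+\tau},\ 1-\frac{\xi_0-\xi_1}2\Big\}\,\xi_k.$$

The state planned for time $k<N$ is updated exactly $k$ times, so $x_i[k]=\xi_k$. All later states are zero. The closed-loop cost is therefore at most $4\sum_k\xi_k^2<\infty$, uniformly in $N$. The ratio between the costs of the two schemes grows at least linearly with the horizon.

## 6 Conclusion

We extended parallel DMPC with updated references to nonlinear dynamic couplings by treating the dynamics as coupled constraints whose bounded violation is absorbed by a tube. Under tube, terminal and initial feasibility assumptions, one local problem per step gives robust constraint satisfaction and exponential convergence. For smooth, bounded data, it also gives quantified progress towards the centralized first-order conditions. The scheme still needs an initial reference and synchronous communication, and it does not guarantee global optimality for non-convex problems. Its numerical performance remains to be studied.
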